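# The exact modulus of continuity of the contact flux in a planar domain optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the scalar Signorini problem with a bounded load in a plane domain whose contact boundary is a graph of slope at most \(C_1\). We determine the worst-case modulus of continuity of the flux functionals of Neittaanmäki, Sokolowski and Zolesio in every \(L^r\) distance between graphs. They are Lipschitz for all bounded loads exactly when \(r>(\pi+2\arctan C_1)/(\pi-2\arctan C_1)\). No assumption is made on the contact set.

## 1. Introduction

This paper concerns the Poisson equation in a plane domain, with a unilateral condition on a graph \(x_1=v(x_2)\), \(|v'|\le C_1\). Neittaanmäki, Sokolowski and Zolesio [12] minimize a cost \(J(v)\) which measures the contact flux. They point out that \(J\) is nonsmooth but Lipschitz continuous. Their derivative in a direction \(k\) contains \(k'\), so it gives a Lipschitz bound in the norm of \(W^{1,\infty}\). We ask how far this norm can be weakened.

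For bounded loads we shall prove that \(J\) is Lipschitz continuous in \(L^r(0,1)\) whenever
\[
r>r_*=\frac{\pi+2\arctan C_1}{\pi-2\arctan C_1}.
\]
At \(r=r_*\) a power of a logarithm is lost, and for \(r<r_*\) we obtain an explicit Hölder exponent. We then construct one smooth load for which all these moduli are attained.

Continuity of the state with respect to the domain is due to Hlaváček and Nečas [5]. Directional derivatives are obtained in [12] by the method of Mignot [11]; see [6] for recent work. For the linear Dirichlet problem, estimates in the Hausdorff distance are given by Savaré and Schimperna [13]. Sharp eigenvalue estimates in the measure of the symmetric difference are given in [2, 9]. Our example, like theirs, uses a reentrant corner.

The main difficulty is to show that no contact set behaves worse than this corner. Apel and Nicaise [1] describe the singularities of the state in polygons, for loads vanishing near the contact boundary. The duality argument of Christof and Haubner [3] assumes finitely many contact intervals. We know of no earlier Lipschitz estimate for the unilateral flux on a class of Lipschitz graphs, even for \(r=\infty\).

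We borrow the reflection of the squared complex gradient from Lewy [10] and Kinderlehrer [8] (see also [1]). We develop a quantitative version of it for the product of the state and adjoint gradients. The use of the bounded argument of the conformal derivative is classical; see Kenig [7].

## 2. Notation

Fix \(0<\alpha<C_2<\beta<2\) and \(C_1>0\). Put \(D=]0,2[\times]0,1[\) and
\[
U=\{v\in W^{1,\infty}(0,1)\mid \alpha\le v\le\beta,\ |v'|\le C_1\},\qquad U_{ad}=\Big\{v\in U\ \Big|\ \int_0^1v=C_2\Big\}.
\]
For \(v\in U\) let \(\Omega(v)=\{x\in D\mid x_1<v(x_2)\}\). The graph of \(v\) is \(\Gamma(v)\), and the rest of the boundary is \(\Gamma_1(v)\). We write
\[
\gamma=\arctan C_1,\qquad \sigma=\frac{\pi}{2\gamma}>1,\qquad \nu=\frac{\pi}{\pi+2\gamma},\qquad\text{so that}\qquad \frac1{r_*}=2\nu-1=1-\frac2{1+\sigma}.
\]

### 2.1. Variational inequality

Let \(V=\{u\in H^1(\Omega(v))\mid u=0\text{ on }\Gamma_1(v)\}\) and \(K=\{u\in V\mid u\ge0\text{ on }\Gamma(v)\}\). Given \(f\in L^\infty(D)\), the state \(y=y(v)\) minimizes \(\int_{\Omega(v)}(\frac12|\nabla u|^2-fu)\) over \(K\). Its flux \(\lambda=\partial_ny\) is defined by
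\[
\langle\lambda,u\rangle=\int_{\Omega(v)}(\nabla y\cdot\nabla u-fu)\,dx,\qquad u\in V.
\]
It is nonnegative on \(K\), and \(\langle\lambda,y\rangle=0\).

### 2.2. Cost functionals

Fix an equivalent Hilbert norm \(\|\cdot\|_{2,D}\) on \(H_0^2(D)\). The functionals of [12] are
\[
I_\phi(v)=\langle\lambda,\phi\rangle,\qquad J(v)=\sup_{\phi\in M}I_\phi(v),\qquad M=\{\phi\in H^2_0(D)\mid\phi\ge0,\ \|\phi\|_{2,D}\le1\}.
\]

## 3. Continuity of the cost functionals

For \(0<\delta\le2\) define
\[
\omega_r(\delta)=\begin{cases}\delta,& r_*<r\le\infty,\\ \delta\,(\log(8/\delta))^{1-1/r_*},& r=r_*,\\ \delta^{2\nu r/(r+1)},&1\le r<r_*.\end{cases}
\]

**Theorem 3.1** *Let \(f\in L^\infty(D)\), \(\phi\in H_0^2(D)\) and \(v,\tilde v\in U\). Then*
\[
|I_\phi(\tilde v)-I_\phi(v)|\le C\|f\|_\infty\|\phi\|_{H^2}\int_0^\infty|\{|\tilde v-v|>t\}|^{1/r_*}\,dt,\tag{3.1}
\]
*where \(C=C(\alpha,\beta,C_1)\). Consequently, for \(1\le r\le\infty\),*
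\[
|J(\tilde v)-J(v)|\le\sup_{\phi\in M}|I_\phi(\tilde v)-I_\phi(v)|\le C_r\|f\|_\infty\,\omega_r(\|\tilde v-v\|_{L^r}).\tag{3.2}
\]

**Theorem 3.2** *There are \(f\in C^\infty(\overline D)\) and \(\phi_0\in M\) such that, for every \(1\le r\le\infty\) and all small \(\delta\),*
\[
\sup\{|J(\tilde v)-J(v)|\ \mid\ v,\tilde v\in U_{ad},\ \|\tilde v-v\|_{L^r}\le\delta\}\ge c_r\,\omega_r(\delta),\qquad c_r>0.
\]
*The same holds for \(I_{\phi_0}\). For \(r\le r_*\), the design \(v\) can be one fixed piecewise linear function.*

**Remark 3.1** The computations in [12] use bounded loads and \(C_1=1\). In that setting the threshold is \(r_*=3\), and the best Hölder exponent with respect to the area of \(\Omega(v)\triangle\Omega(\tilde v)\) is \(2/3\).

## 4. Sensitivity estimate

We prove Theorem 3.1. By homogeneity, let \(\|f\|_\infty\le1\) and \(\|\phi\|_{H^2}\le1\). Constants depend only on \(\alpha,\beta,C_1\) unless we say otherwise.

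By approximation we take \(f\) smooth and \(\phi\in C_c^\infty(D)\). We may also take \(v,\tilde v\) to be cosine polynomials in \(\pi x_2\). Indeed, the Fejér means of their even 2-periodic extensions belong to \(U\) and converge in \(H^1(0,1)\). After stretching \(x_1\) to a fixed domain, the coefficients converge boundedly in measure, so the states converge in \(H^1\).

### 4.1. Adjoint states

We call \(p\in V\) an *adjoint state* if \(p\) and \(q=\phi-p\) satisfy
\[
|q|\le\|\phi\|_\infty,\qquad\|\nabla q\|_{L^2}\le\|\nabla\phi\|_{L^2},\tag{4.1}
\]
\[
\int\nabla q\cdot\nabla u=0\quad\text{for bounded }u\in V\text{ vanishing on }\Gamma\cap\{y<c\}\text{ for some }c>0,\tag{4.2}
\]
\[
\langle\lambda,\chi|p|\rangle=0,\qquad\int\nabla q\cdot\nabla(\chi p)\ge0\quad\text{for Lipschitz }\chi\ge0.\tag{4.3}
\]
For a vector field \(W\), also viewed as a complex function, put
\[
\mathcal B(u,w;W)=\int\big((\operatorname{div}W)\,\mathrm{Id}-DW-DW^T\big)\nabla u\cdot\nabla w=-8\operatorname{Re}\int\partial u\,\partial w\,\bar\partial W.
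\]

**Lemma 4.1** *Let \(k=\tilde v-v\) and \(v_t=v+tk\). For each \(t\in[0,1]\) there are a number \(\mathcal D_t\) and an adjoint state on \(\Omega=\Omega(v_t)\) such that*
\[
\mathcal D_t=\mathcal B(y,q;W)+\int_\Omega fW\cdot\nabla q-\int_\Gamma fqk\,dx_2+\langle\lambda,W\cdot\nabla\phi\rangle\tag{4.4}
\]
*for every smooth \(W\) tangent to \(\Gamma_1\) with \(W\cdot n=kn_1\) on \(\Gamma\). Moreover, \(|I_\phi(\tilde v)-I_\phi(v)|\le\sup_t|\mathcal D_t|\).*

*Proof.* For \(s\ge0\) let \(y_s\) minimize the energy over \(s\phi+K\). Denote the minimum by \(\mathcal E(t,s)\) and the flux by \(\lambda_s\). Put \(z_s=y_s-s\phi\in K\), \(q_s=(y_s-y)/s\) and \(p_s=\phi-q_s=(y-z_s)/s\).

Testing with \((\pm(y_s-y)-s\|\phi\|_\infty)_+\) gives \(|q_s|\le\|\phi\|_\infty\). Hence, for each \(c\) and small \(s\), both constraints are inactive on \(\{y\ge c\}\), and (4.2) holds for \(q_s\). By complementarity and the inequality \(s|p_s|\le y+z_s\) on \(\Gamma\),
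\[
s^2\int\nabla q_s\cdot\nabla(\chi p_s)=\langle\lambda_s,\chi y\rangle+\langle\lambda,\chi z_s\rangle\ge s\langle\lambda,\chi|p_s|\rangle\ge0.
\]
With \(\chi=1\) we get \(\|\nabla q_s\|\le\|\nabla\phi\|\) and \(\langle\lambda,|p_s|\rangle\le Cs\). By weak semicontinuity, every weak limit of \(p_s\) as \(s\to0\) is an adjoint state.

Transport \(z_s\) to a fixed domain by stretching \(x_1\). The energy is then uniformly convex and smooth in \((t,s)\), so its minimum can be differentiated with the minimizer frozen. This gives \(\partial_s\mathcal E(t,0)=I_\phi(v_t)\) and
\[
\partial_t\mathcal E(t,s)=\tfrac12\mathcal B(y_s,y_s;W)-\int\operatorname{div}(fW)\,y_s+s\langle\lambda_s,W\cdot\nabla\phi\rangle
\]
for \(W=(x_1k/v_t,0)\). The right side vanishes for fields tangent to all of \(\partial\Omega\), since their flows preserve \(K\). The formula therefore holds for every \(W\) in the statement. Now
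\[
I_\phi(\tilde v)-I_\phi(v)=\lim_{s\to0}\int_0^1\frac{\partial_t\mathcal E(t,s)-\partial_t\mathcal E(t,0)}s\,dt,
\]
and the integrand is bounded uniformly in \((t,s)\). For each \(t\), choose a sequence \(s\to0\) which realizes the upper limit of its absolute value, and along which the integrand converges and \(q_s\) converges weakly. The limit \(\mathcal D_t\) satisfies (4.4), and Fatou's lemma gives the last assertion. □

### 4.2. Transport to a rectangle

Fix \(t\) and identify \(x\) with \(x_2-ix_1\). Let \(\Psi\) map \(R=]0,1[\times]0,m[\) conformally onto \(\Omega\), taking corners to corners and the bottom side \(\Sigma\) to \(\Gamma\). Monotonicity of the conformal modulus gives \(\alpha\le m\le\beta\).

By reflection, \(\Psi'\) extends to a smooth, nonvanishing, 2-periodic function on the strip \(0\le\operatorname{Im}\zeta\le m\). Its argument is \(0\) on the top and \(-\arctan v_t'\) on the bottom. Thus
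\[
|\arg\Psi'|\le\gamma.\tag{4.5}
\]
We keep the names \(y,p,q,\phi\) for the transported functions. Dirichlet integrals and (4.2), (4.3) are invariant. So is \(\mathcal B\), if fields are related by \(W\circ\Psi=\Psi'X\).

Fix a power of two \(\rho_0\le\min(\alpha,1)/8\), and put \(\rho_j=2^{-j}\rho_0\). For \(\xi\in\overline\Sigma\) and \(\rho\le\rho_0\), let \(B_\rho=B(\xi,\rho)\cap R\) and
\[
Y(\rho)=\|\nabla y\|_{L^2(B_\rho)},\qquad P(\rho)=\|\nabla p\|_{L^2(B_\rho)},\qquad\Phi(\rho)=\|\nabla\phi\|_{L^2(B_\rho)},
\]
\[
F(\rho)=|\Psi(B_\rho)|,\qquad G(\rho)=F(\rho)^{1/2}\|\Delta_x\phi\|_{L^2(\Psi(B_\rho))}.
\]
The inequality \(\|u\|_{L^2(\Omega)}\le C\|\nabla u\|_{L^1(\Omega)}\) holds on \(V\), uniformly over \(U\). If \(u\in V\) vanishes outside a subset of \(\Omega\) of area \(F\), it gives
\[
\|u\|_{L^2(\Omega)}\le CF^{1/2}\|\nabla u\|_{L^2},\qquad\|u\|_{L^1(\Omega)}\le CF\|\nabla u\|_{L^2}.\tag{4.6}
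\]

A field is called *tangent* if it is tangent to each side of \(R\). We use the following reflection principle.

**(R)** *Suppose \(Z\in L^1(B_\rho)\) and \(\operatorname{Re}\int Z\bar\partial X=0\) for all smooth tangent \(X\) supported in \(B(\xi,\rho)\). Then conjugate reflection in the sides of \(R\) extends \(Z\) holomorphically to \(B(\xi,\rho)\), increasing its \(L^1\) norm at most fourfold.*

To see this, symmetrize an arbitrary test field under the reflections and apply Weyl's lemma.

**Lemma 4.2** *Let \(\hat y\) minimize the Dirichlet integral among elements of \(K\) equal to \(y\) outside \(B_\rho\). Then*
\[
\|\nabla(y-\hat y)\|_{L^2}+\|y-\hat y\|_\infty\le CF(\rho).
\]
*The function \(A_\rho=(2\partial\hat y)^2\) extends holomorphically to \(B(\xi,\rho)\). It is real on the real axis, and \(\int|A_\rho|\le4Y(\rho)^2\).*

*Proof.* We use Stampacchia's truncation. For \(\tau\ge0\) let \(u_\tau=(\pm(y-\hat y)-\tau)_+\), and let \(F_\tau\le F\) be the area of \(\{u_\tau>0\}\) in \(\Omega\). The two variational inequalities and (4.6) give \(\|\nabla u_\tau\|\le CF_\tau\).

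Hence \(g(\tau)=\|u_\tau\|_{L^1(\Omega)}\) satisfies \(g\le CF_\tau^2=C(g')^2\). So \((\sqrt g)'\le-c\) while \(g>0\), and \(g\) vanishes for \(\tau\ge CF\).

Finally, \(\hat y\) is stationary under flows of tangent fields supported in the disc, so (R) applies to \(A_\rho\). □

### 4.3. Local estimates

At an end point of a contact interval one expects \(\nabla p\) to blow up and \(\nabla y\) to vanish. The next three lemmas exploit this compensation without locating such points.

Let \(\mathcal X_\rho\) be the set of tangent fields on \(\overline R\) which are 1-Lipschitz and supported in \(\overline B_{\rho/4}\).

**Lemma 4.3** *Let \(X\in\mathcal X_\rho\), \(0<\delta\le1\) and \(F\le\delta^6Y\), all quantities being taken at radius \(\rho\). Then*
\[
|\mathcal B(y,p;X)|\le CY(\delta^{1/2}P+\Phi).\tag{4.7}
\]
*Moreover:*

*(i) if \(\rho^2A_\rho\le\delta^2Y^2\) on \(\Sigma\cap\overline B_{\rho/4}\), then \(|\mathcal B(y,p;X)|\le CY(\delta^{1/2}P+G)\);*

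*(ii) if \(\rho^2A_\rho\ge-\delta^2Y^2\) there, then \(|\mathcal B(y,q;X)|\le CY\delta^{1/2}(P+\Phi)\).*

*Proof.* Dilate, and divide \(y\) and \(f\) by \(Y\), so that \(\rho=Y=1\). We may assume that \(\delta\) is small, since otherwise the Cauchy–Schwarz inequality suffices.

Write \(\nabla\hat y=(a,b)\) and \(A=(a-ib)^2\). On \(B(\xi,3/4)\) both \(A\) and \(A'\) are bounded, and \(a,b\) are continuous up to \(\partial R\). On \(\Sigma\) we have \(ab=0\) and \(-b=\partial_n\hat y\ge0\).

The function \(|a|=|\operatorname{Re}\sqrt A|\) is bounded and subharmonic on this disc, hence locally bounded in \(H^1\). Test its subharmonicity with \(\min(|a|,\delta)\) times a cutoff, and do the same for \(|b|\). For \(a_\delta=\operatorname{sgn}(a)(|a|-\delta)_+\) and the analogous \(b_\delta\), we obtain
\[
\|a-a_\delta\|_{H^1(B_{1/2})}+\|b-b_\delta\|_{H^1(B_{1/2})}\le C\delta^{1/2}.\tag{4.8}
\]
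Also \(|\nabla a_\delta|+|\nabla b_\delta|\le C/\delta\), because \(|\nabla a|=|\nabla b|=|A'|/(2|A|^{1/2})\).

Let \(w\) be \(p\) or \(q\). Replacing \(y\) by \(\hat y\) changes \(\mathcal B(y,w;X)\) by at most \(C\delta^6\|\nabla w\|_{L^2(B_1)}\). Since \(X\) vanishes at the corners of \(R\), we may cut it off within distance \(\delta^2\) of a corner. This keeps its Lipschitz constant bounded and costs at most \(C\delta^2\|\nabla w\|_{L^2(B_1)}\).

As \(a-ib\) is holomorphic, \((a-ib)\bar\partial X=\bar\partial((a-ib)X)\). Together with (4.8), this yields
\[
\mathcal B(y,w;X)=-\int\nabla w\cdot\nabla u-\int\nabla w\cdot\nabla^\perp u^*+O\big(\delta^{1/2}\|\nabla w\|_{L^2(B_1)}\big),
\]
where \(\nabla^\perp=(-\partial_2,\partial_1)\) and
\[
u=X_1a_\delta+X_2b_\delta\in V,\qquad u^*=X_2a_\delta-X_1b_\delta,\qquad\|\nabla u\|_{L^2}\le C.
\]

*The first integral.* Suppose \(u\ne0\) at a point of \(\Sigma\). Then \(A>\delta^2\) there, so \(|a|>\delta/2\) on an interval of radius \(c\delta^2\) about the point, contained in \(\Sigma\). Since \(\hat y\ge0\) on this interval, \(\hat y\ge c\delta^3\) at its centre. Hence \(y\ge c\delta^3-C\delta^6>0\) wherever \(u\neq0\) on \(\Sigma\).

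By (4.2), the first integral vanishes for \(w=q\). For \(w=p\) it equals \(\int\nabla\phi\cdot\nabla u=O(\Phi)\). In case (i) we have \(u\in H_0^1\), and integration by parts in \(\Omega\) with (4.6) improves this to \(O(G)\).

*The second integral.* Since \(w\in V\), it equals \(\pm\int_\Sigma w\,\partial_1(X_1b_\delta)\). It vanishes if \(|b|\le\delta\) on \(\Sigma\cap\overline B_{1/4}\), which proves (ii).

Otherwise take \(w=p\), and let \(\bar p\) be its mean on \(B_1\). Let \(\chi\) be a cutoff equal to 1 on \(B_{1/3}\) and vanishing outside \(B_{1/2}\). By (4.3), (4.6) and Lemma 4.2,
\[
\int_\Sigma\chi|b||p|=\int\nabla\hat y\cdot\nabla(\chi|p|)\le C\delta^6(P+|\bar p|).\tag{4.9}
\]
The trace and Poincaré inequalities give
\[
|\bar p|\int_\Sigma\chi|b|\le\int_\Sigma\chi|b||p|+CP.\tag{4.10}
\]
As \(|b|>\delta\) somewhere and \(A\) is Lipschitz, \(\int_\Sigma\chi|b|\ge c\delta^3\). Hence \(|\bar p|\le C\delta^{-3}P\). The second integral is therefore at most \(C\delta^{-2}\int_\Sigma\chi|b||p|\le C\delta P\). □

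**Lemma 4.4** *For every \(\epsilon\in]0,1[\) there is \(\eta>0\) with the following property. If \(F(\rho)\le\eta Y(\rho)\) and \(\Phi(\rho)\le\eta P(\rho)\), then*
\[
(YP)(\theta\rho)\le\theta^{2-\epsilon}(YP)(\rho)\quad\text{for some }\theta\in[\eta,1/2].
\]

*Proof.* Suppose there are counterexamples with \(\eta_n\to0\), and normalize \(\rho=Y_n(\rho)=P_n(\rho)=1\). We pass to subsequences freely. If the rescaled distance from the centre to a corner tends to zero, move the centre to that corner. Near the centre, now called 0, all the domains coincide with a fixed half-disc or quarter-disc. We reach a contradiction by showing
\[
\limsup_n(Y_nP_n)(\theta)\le C\theta^2\quad\text{for small }\theta,\tag{4.11}
\]
where \(C\) may depend on the sequence.

We may assume that \(A_n\to A\) uniformly near 0, that \(2\partial y_n\) converges there in \(L^2\) to a branch of \(\sqrt A\), and that \(p_n-\bar p_n\rightharpoonup p_\infty\) in \(H^1\). If \(A(0)=A'(0)=0\), then \(\lim Y_n(\theta)\le C\theta^2\), and (4.11) follows from \(P_n\le1\).

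Otherwise \(A\) vanishes at 0 to order \(d\in\{0,1\}\), and \(\lim Y_n(\theta)\le C\theta^{1+d/2}\). It remains to prove
\[
\limsup_n P_n(\theta)\le C\theta^{1-d/2}.\tag{4.12}
\]

Suppose we have a half-disc and \(A(0)>0\). As in Lemma 4.3, \(y_n\ge c>0\) on a fixed interval about 0. By (4.2), \(q_n\) is harmonic with zero Neumann data there. Since \(\Phi_n\to0\), this gives (4.12).

In the remaining cases we have either a quarter-disc, or a half-disc with \(A<0\) on an interval ending at 0. Then \(\bar p_n\) is bounded, and the limit of \(p_n\) vanishes on a boundary segment ending at 0. For the quarter-disc this follows from the Dirichlet condition. For the half-disc it follows from (4.9) and (4.10) with \(\delta^6=\eta_n\).

Passing to the limit in (4.7) and applying (R), we find that \(\sqrt A\,\partial p_\infty\) is bounded near 0. Thus \(|\nabla p_\infty|\le C|\zeta|^{-d/2}\), and the \(L^2\) limit of \(p_n\) is \(O(|\zeta|^{1-d/2})\). Finally, (4.3) gives the Caccioppoli inequality
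\[
P_n(\theta)\le C\theta^{-1}\|p_n\|_{L^2(B_{2\theta})}+C\Phi_n(2\theta),
\]
and (4.12) follows. □

From now on we fix
\[
\kappa=\frac{\sigma-1}{4\sigma(\sigma+1)},\qquad\epsilon=\frac\kappa{32}.
\]

**Lemma 4.5** *Suppose that at \(\xi\), for some \(N\ge1\) and all \(\rho\le\rho_0\),*
\[
F+G\le N\rho^{1+\kappa},\qquad\Phi\le N\rho^{1-\epsilon},\qquad FP\le N^2\rho^{2+\kappa}.\tag{4.13}
\]
*Then \(Y(\rho)\le CN\rho\), and there is \(w\in\{p,q\}\) such that*
\[
|\mathcal B(y,w;X)|\le CN^2\rho_j^{2+\epsilon}\quad\text{for all }j\ge0,\ X\in\mathcal X_{\rho_j}.\tag{4.14}
\]

*Proof.* Write \(A_j=A_{\rho_j}\). By Lemma 4.2, \(\|A_j-A_{j+1}\|_{L^1(B(\xi,\rho_{j+1}))}\le C(FY)(\rho_j)\). On \(B(\xi,\rho_{j+2})\), Cauchy's estimates give
\[
|A_j-A_{j+1}|+\rho_j|A_j'-A_{j+1}'|\le CN\rho_j^{\kappa-1}Y(\rho_j).
\]
Let \(\mu_j=\max_{i\le j}Y(\rho_i)/\rho_i\). Summation gives \(|A_j|\le C(1+N\mu_j)\) on \(B(\xi,\rho_{j+1})\). Consequently
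\[
Y(\rho_{j+1})/\rho_{j+1}\le C(1+N\mu_j)^{1/2}+CN,
\]
and so \(\mu_j\le CN\). Summing again, we see that \(A_j(\xi)\) has a real limit \(A_\infty\), and
\[
|A_j-A_\infty|\le CN^2\rho_j^\kappa\quad\text{on }B(\xi,\rho_{j+1}).\tag{4.15}
\]

At a radius where the hypothesis of Lemma 4.4 fails, we have
\[
YP\le\eta^{-1}(FP+Y\Phi)\le CN^2\rho^{2-\epsilon}.
\]
Starting from \(\rho_0\), halve the radius in that case, and otherwise multiply it by the factor \(\theta\) of Lemma 4.4. Since \(YP\) is monotone, this iteration gives
\[
Y(P+\Phi)\le CN^2\rho^{2-\epsilon}\quad\text{for all }\rho\le\rho_0.\tag{4.16}
\]

Choose \(w=p\) if \(A_\infty\le0\), and \(w=q\) otherwise. Let \(\rho=\rho_j\) and \(\delta=\rho^{4\epsilon}\), and let \(C'\) be a large constant.

Suppose \(Y\ge C'N\rho^{1+\kappa/4}\). Then \(F\le\delta^6Y\), and (4.15) puts us in case (i) or (ii) of Lemma 4.3, according to the choice of \(w\). Now (4.14) follows from (4.16) and \(YG\le CN^2\rho^{2+\kappa}\).

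Suppose \(Y<C'N\rho^{1+\kappa/4}\). Then \(|\mathcal B(y,\phi;X)|\le CY\Phi\le CN^2\rho^{2+\epsilon}\), so it suffices to treat \(w=p\). If \(F\le\delta^6Y\), use (4.7) and (4.16). If not, then
\[
|\mathcal B(y,p;X)|\le CYP\le C\delta^{-6}FP\le CN^2\rho^{2+8\epsilon}.\qquad\square
\]

### 4.4. Integration along the boundary

The exponent \(r_*\) comes from the following lemma. We write \(ds=|\Psi'|\,d\xi\) for arc length on \(\Gamma\).

**Lemma 4.6** *Condition (4.13) holds with a measurable function \(N(\xi)\ge1\) such that*
\[
s(\{N/|\Psi'|>\tau\})\le C\tau^{-1-\sigma}\quad\text{for all }\tau>0.
\]

*Proof.* Divide \(\Sigma\) into intervals \(Q\) of length \(\rho=\rho_j\). Let \(\zeta_Q\) be the point at height \(\rho\) above the midpoint of \(Q\). Put
\[
\ell_Q=\rho|\Psi'(\zeta_Q)|,\qquad\hat Q=\{\zeta\in R\mid\operatorname{dist}(\zeta,Q)<\rho\}.
\]

By (4.5), \(|\Psi'|\) is comparable to the positive harmonic function \(\operatorname{Re}\Psi'\), whose integral over each horizontal section of \(R\) is 1. Harnack's inequality gives \(\sum_Q\ell_Q\le C\), and \(|\Psi'|\asymp1\) at height \(m/2\). Together with the Poisson formula, it bounds the integral of \(|\Psi'|\) over each horizontal section of \(\hat Q\) by \(C\ell_Q\).

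The function \(Z=(\Psi')^{-\sigma}\) has nonnegative real part in the strip. The Schwarz–Pick lemma therefore gives
\[
c\rho^{1+1/\sigma}\le\ell_Q\le C\rho^{1-1/\sigma},\qquad|\Psi'(\zeta)|\le C\frac{\ell_Q}\rho\Big(\frac\rho{\operatorname{Im}\zeta}\Big)^{1/\sigma}\quad\text{on }\hat Q.
\]
Since \(\sigma>1\), it follows that \(|\Psi(\hat Q)|\le C\ell_Q^2\).

Next we use Kolmogorov's weak-type argument. For \(T>0\), the harmonic function \(\operatorname{Re}(Z/(Z+T))\) is nonnegative. It is at least \(1/2\) where \(|Z|\ge T\), and at most \(|Z(\zeta_Q)|/T\) at \(\zeta_Q\). The Poisson kernel at \(\zeta_Q\) is at least \(c/\rho\) on \(Q\). Hence the set
\[
E=\{\xi\in Q\mid|\Psi'(\xi)|<\ell_Q/(\rho\tau)\}
\]
has length at most \(C\rho\tau^{-\sigma}\), and
\[
s(E)\le C\ell_Q\tau^{-1-\sigma}.\tag{4.17}
\]

Put \(e_Q^2=\int_{\Psi(\hat Q)}(1+|\nabla_xp|^2+|\Delta_x\phi|^2)\,dx\), so that \(\sum_Qe_Q^2\le C\). For \(\xi\in Q\) and radii in \([\rho/2,\rho]\),
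\[
F+G\le C\ell_Qe_Q,\qquad FP\le C\ell_Q^2e_Q,\qquad\Phi\le C\ell_Q^{1-\epsilon/4}\le C\ell_Q\rho^{-\epsilon/2}.
\]
The bound on \(\Phi\) uses \(H^2(D)\subset W^{1,8/\epsilon}(D)\). Thus we can take \(N=C\sum_jN_j\), where on each \(Q\)
\[
N_j=\ell_Q\beta_Q/\rho,\qquad\beta_Q=\rho^{-\kappa}e_Q^{1/2}+\rho^{\epsilon/2}.
\]
We have
\[
\sum_Q\ell_Qe_Q^{(1+\sigma)/2}\le C\sum_Q\ell_Qe_Q\le C\max_Q\ell_Q^{1/2}\le C\rho^{(1-1/\sigma)/2}.
\]
By the choice of \(\kappa\), it follows that \(\sum_Q\ell_Q\beta_Q^{1+\sigma}\le C\rho^c\) for some \(c>0\). Now (4.17) gives
\[
s(\{N_j/|\Psi'|>\tau\})\le C\rho_j^c\,\tau^{-1-\sigma}.
\]
Apply this with \(\tau/(2(j+1)^2)\) in place of \(\tau\), and sum over \(j\). □

*Proof of Theorem 3.1.* The function \(g=((kn_1)\circ\Psi)/|\Psi'|\) on \(\Sigma\) extends smoothly to an even 2-periodic function. Take a smooth radial cutoff \(\chi\), equal to 1 near 0 and supported in \(B(0,1/4)\). Define
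\[
\Theta_j(\zeta)=\frac{\chi(\zeta/\rho_j)}{\pi\zeta},\qquad X_j(\zeta)=\int_{\mathbb R}\Theta_j(\zeta-\xi)g(\xi)\,d\xi.
\]
The fields \(X_j\) are smooth on \(\overline R\), bounded uniformly in \(j\), and zero above height \(\rho_j\). By symmetry they are tangent to the vertical sides. On \(\Sigma\), Plemelj's formula gives \(\operatorname{Im}X_j=-g\), while \(\operatorname{Re}X_j\to0\) uniformly. We may therefore use \(W\circ\Psi=\Psi'X_j\) in (4.4) and let \(j\to\infty\).

The second term of (4.4) tends to zero. The third is at most \(C\|k\|_{L^1}\), by (4.1).

For the fourth, test \(\lambda\) with a cutoff. For \(\xi\in\Sigma\) and \(\rho\le\rho_0\) less than the distance to the corners, this gives
\[
\lambda(]\xi-\rho/2,\xi+\rho/2[)\le C(Y+F)\le CN(\xi)\rho.
\]
Averaging over \(\xi\) shows that \(\lambda\le CN\,d\xi\). In the limit, the fourth term is at most \(C\int_\Sigma N|\nabla_\zeta\phi||g|\,d\xi\).

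The first term equals \(\int_0^1\mathcal B(y,q;X_{j,\xi})g(\xi)\,d\xi\), where
\[
X_{j,\xi}(\zeta)=\Theta_j(\zeta-\xi)+\Theta_j(\zeta+\xi)+\Theta_j(\zeta-2+\xi).
\]
In \(R\), the derivative \(\bar\partial X_{j,\xi}\) is bounded by \(C\rho_j^{-2}\) and supported in \(B_{\rho_j/4}\). The poles cancel in \(X_{j,\xi}-X_{j+1,\xi}\), which belongs to \(C\rho_j^{-2}\mathcal X_{\rho_j}\). Summing (4.14), we get \(|\mathcal B(y,w;X_{j,\xi})|\le CN^2\). Since \(p+q=\phi\), either choice of \(w\) gives
\[
|\mathcal B(y,q;X_{j,\xi})|\le CN^2+CN\,\Phi(\rho_j)/\rho_j.
\]
The last quotient is bounded, with upper limit at most \(C|\nabla_\zeta\phi(\xi)|\). Collecting the four terms, we obtain
\[
|\mathcal D_t|\le C\int_\Gamma\Big(1+|\nabla_x\phi|^2+\frac{N^2}{|\Psi'|^2}\Big)|k|\,ds.
\]

By Lemma 4.6 and the trace theorem, the bracket is bounded in weak \(L^{(1+\sigma)/2}(\Gamma)\). Its integral over a set of length \(\mu\) is thus at most \(C\mu^{1/r_*}\). Integration over the level sets of \(|k|\), together with Lemma 4.1, proves (3.1).

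To deduce (3.2), let \(\delta=\|k\|_{L^r}\) and \(\mu(t)=|\{|k|>t\}|\le\min(1,(\delta/t)^r)\). For \(r>r_*\) the result is immediate. For \(r<r_*\), integrate this bound up to \(\|k\|_\infty\), which is at most \(C\delta^{r/(r+1)}\) because \(|k'|\le2C_1\). For \(r=r_*\), Hölder's inequality gives
\[
\int_0^2\mu^{1/r}dt\le\delta+\Big(\int_0^2\mu\,t^{r-1}dt\Big)^{1/r}\Big(\int_\delta^2\frac{dt}t\Big)^{1-1/r}\le C\omega_r(\delta).\qquad\square
\]

## 5. Example and discretization

### 5.1. The design and the load

Write \(t=x_2-\frac12\), and let
\[
v_0=c_0+C_1\min(|t|,\ell).
\]
Choose \(\ell\) small, and \(c_0\) so that \(v_0\in U_{ad}\) and \(\alpha<v_0<\beta\). The polygon \(\Omega_0=\Omega(v_0)\) has exactly one reentrant corner \(O\), of angle \(\pi/\nu\). In polar coordinates at \(O\), let \(S=\varrho^\nu\sin\nu\theta\) be the positive harmonic function which vanishes on the two edges.

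For \(\phi\in H_0^2(D)\), let \(p_\phi\in H_0^1(\Omega_0)\) solve \(\Delta p_\phi=\Delta\phi\). The corner expansion for the Dirichlet problem with right side in \(L^2\) [4, Chapter 4] states that
\[
p_\phi=\Lambda(\phi)S+p_{\rm reg},\qquad|\Lambda(\phi)|+\|p_{\rm reg}\|_{H^2(\Omega_0)}\le C\|\Delta\phi\|_{L^2},\tag{5.1}
\]
with \(\Lambda\) linear.

If \(f=-g\le0\), the maximum principle shows that the Dirichlet solution satisfies the variational inequality. Thus \(y(v)=-w\), where \(w\in H_0^1(\Omega(v))\) and \(-\Delta w=g\). Moreover,
\[
I_\phi(v)=\int_{\Omega(v)}(w\Delta\phi+g\phi),\qquad I_\phi(v_0)=L_g(\phi):=\int_{\Omega_0}g\,(\phi-p_\phi).\tag{5.2}
\]
Since \(J\) is a supremum, we must ensure that the maximizing \(\phi\) has a nonzero singular coefficient.

**Lemma 5.1** *There is a smooth \(g\), with \(\frac12\le g\le2\), such that \(L_g\) has a unique maximizer \(\phi_0\) on \(M\) and \(\Lambda(\phi_0)\ne0\).*

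*Proof.* Let \(\psi_g\) minimize \(\frac12\|\psi\|_{2,D}^2-L_g(\psi)\) over nonnegative \(\psi\in H_0^2(D)\). For positive \(g\), the unique maximizer on \(M\) is \(\psi_g/\|\psi_g\|_{2,D}\).

Since \(L_1(\psi_1)>0\), the function \(\psi_1\) is positive on some closed disc centred on \(\Gamma(v_0)\) and not containing \(O\). Take a smooth \(\varphi\ge0\) of norm 1, supported in this disc and positive at its centre. The harmonic function \(\varphi-p_\varphi\) is positive. By Hopf's lemma and comparison it is at least \(cS\) near \(O\), so \(\Lambda(\varphi)\ne0\).

If \(L_h(\phi)=0\) for all \(h\in C_c^\infty(\Omega_0)\), then \(p_\phi=\phi\in H^2(\Omega_0)\) and \(\Lambda(\phi)=0\). By the Hahn–Banach theorem, some such \(h\) satisfies
\[
\|L_h-\Lambda\|<\tfrac12|\Lambda(\varphi)|.
\]
For small \(\tau>0\), the function \(\psi_{1+\tau h}\) is also positive on the disc. For \(d=\psi_{1+\tau h}-\psi_1\), the two optimality conditions give
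\[
(d,\varphi)_{2,D}=\tau L_h(\varphi),\qquad\|d\|_{2,D}^2\le\tau L_h(d).
\]
The first implies \(\|d\|_{2,D}>\frac\tau2|\Lambda(\varphi)|\). If \(\Lambda(d)=0\), the second implies the opposite inequality. Hence \(\Lambda(d)\ne0\), and either \(g=1\) or \(g=1+\tau h\) has the required property. □

### 5.2. The perturbations

*Proof of Theorem 3.2.* Take \(f=-g\) and \(\phi_0\) from Lemma 5.1. For \(a=2\) or \(a=2\nu-1\), put
\[
k(t)=c_1\varepsilon^{1+a}(\varepsilon+|t|)^{-a}\chi(t).
\]
Here \(\chi\) is smooth, even and nonincreasing in \(|t|\). It equals 1 for \(|t|\le\ell/4\) and 0 for \(|t|\ge\ell/2\). Fix \(c_1>0\) small enough that \(|k'|\le C_1\). Since \(k'\) and \(v_0'\) have opposite signs, for small \(\varepsilon\) we have
\[
v_0+k\in U,\qquad v_\varepsilon:=v_0+k-\int k\in U_{ad}.
\]

Let \(w_0\) and \(w_\varepsilon\) be the Dirichlet solutions on \(\Omega_0\) and \(\Omega_\varepsilon=\Omega(v_0+k)\). Near \(O\) we have \(w_\varepsilon\ge w_0\ge cS\). The domain \(\Omega_\varepsilon\) lies in the translate by \((c_1\varepsilon,0)\) of the polygon \(\{-1<x_1<v_0(x_2)\}\). Comparison with the Dirichlet solution for the load 2 on that polygon gives \(w_\varepsilon\le C(\varepsilon+\varrho)^\nu\).

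For \(\varepsilon\le|t|\le\ell/2\), the curve \(\Gamma(v_0+k)\) is smooth at scale \(|t|\), with curvature at most \(C/|t|\). Rescale by \(|t|\), and apply the boundary gradient estimate and Hopf's lemma. This gives
\[
w_\varepsilon\le Ck(t)(\varepsilon+|t|)^{\nu-1}\quad\text{for }v_0\le x_1\le v_0+k,\tag{5.3}
\]
\[
w_\varepsilon\ge ck(t)|t|^{\nu-1}\quad\text{on }\Gamma(v_0),\quad\varepsilon\le|t|\le\ell/4.\tag{5.4}
\]
For \(|t|\le\varepsilon\), (5.3) is just the bound \(w_\varepsilon\le C\varepsilon^\nu\).

The difference \(w_\varepsilon-w_0\) is harmonic in \(\Omega_0\). By (5.2) and Green's formula,
\[
I_\phi(v_0+k)-I_\phi(v_0)=\int_{\Gamma(v_0)}w_\varepsilon\,\partial_np_\phi\,ds+\int_{\Omega_\varepsilon\setminus\Omega_0}(w_\varepsilon\Delta\phi+g\phi)\,dx.
\]
Insert (5.1), noting that \(\partial_np_{\rm reg}\) is bounded in every Lebesgue space with finite exponent. By Theorem 3.1, replacing \(v_0+k\) by \(v_\varepsilon\) costs \(O(\|k\|_{L^1})\). Fix \(1<\tau<1/\nu\). By (5.3), uniformly for \(\phi\in M\),
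\[
I_\phi(v_\varepsilon)-I_\phi(v_0)=-\Lambda(\phi)\mu_\varepsilon+O(E_\varepsilon),\qquad\mu_\varepsilon=\nu\int_{\Gamma(v_0)}w_\varepsilon\varrho^{\nu-1}ds,\tag{5.5}
\]
where
\[
E_\varepsilon=\|k(\varepsilon+|t|)^{\nu-1}\|_{L^\tau}+\|k\|_{L^1}+\|k^{3/2}(\varepsilon+|t|)^{\nu-1}\|_{L^2}.
\]
Using (5.4) and direct integration, we obtain the following bounds, up to constants.

| Exponent \(a\) | Lower bound for \(\mu_\varepsilon\) | Upper bound for \(E_\varepsilon\) | Upper bound for \(\Vert v_\varepsilon-v_0\Vert_{L^r}\) |
|---|---|---|---|
| \(2\) | \(\varepsilon^{2\nu}\) | \(\varepsilon^{\nu+1/\tau}\) | \(\varepsilon^{1+1/r}\) |
| \(2\nu-1\) | \(\varepsilon^{2\nu}\log(1/\varepsilon)\) | \(\varepsilon^{2\nu}\) | \(\varepsilon^{2\nu}(\log(1/\varepsilon))^{1/r_*}\), for \(r=r_*\) |

In both cases \(E_\varepsilon=o(\mu_\varepsilon)\).

Let \(\phi_\varepsilon\in M\) attain \(J(v_\varepsilon)\). By (3.2), every weak limit of \(\phi_\varepsilon\) attains \(J(v_0)\). Thus \(\phi_\varepsilon\rightharpoonup\phi_0\) and \(\Lambda(\phi_\varepsilon)\to\Lambda(\phi_0)\). The difference \(J(v_\varepsilon)-J(v_0)\) lies between the values of (5.5) at \(\phi_0\) and at \(\phi_\varepsilon\). Therefore
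\[
J(v_\varepsilon)-J(v_0)=-(\Lambda(\phi_0)+o(1))\,\mu_\varepsilon,
\]
and the same expansion holds for \(I_{\phi_0}\).

Choose \(\varepsilon\) so that the bound in the last column equals \(\delta\). The first row proves the theorem for \(r<r_*\), and the second proves it for \(r=r_*\).

For \(r>r_*\), fix one small \(\varepsilon\), and divide the segment from \(v_0\) to \(v_\varepsilon\) into \(O(1/\delta)\) pieces of \(L^r\) length at most \(\delta\). Each of the two costs changes by at least \(c\delta\) on one of these pieces. □

### 5.3. Discretization

As in [12], let \(U_{ad}^h\) consist of the admissible designs which are piecewise linear on a uniform mesh of size \(h\). The state problem is solved exactly.

**Corollary 5.2** *For \(f\in L^\infty(D)\), we have \(0\le\min_{U_{ad}^h}J-\min_{U_{ad}}J=o(h)\).*

*Proof.* Let \(v\) be optimal and let \(v_h\in U\) be its nodal interpolant. For a finite \(r>r_*\),
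\[
\|v-v_h\|_{L^r}\le h\|v'-v_h'\|_{L^r}=o(h).
\]
A convex combination of \(v_h\) with the constant \(\alpha\) or \(\beta\), with weight \(o(h)\), restores the area constraint. Now apply (3.2). □

The example of Theorem 3.2 is in full contact. Together with Theorem 3.1, it shows that for bounded loads the worst sensitivity of the flux is set by the slope constraint alone, and that no pattern of contact and separation makes it worse. Unbounded loads, some of which [12] admits, are not covered by our estimates.

## References

[1] T. Apel, S. Nicaise: "Regularity of the solution of the scalar Signorini problem in polygonal domains", arXiv:1910.00228.

[2] V. Burenkov, P.D. Lamberti: "Sharp spectral stability estimates via the Lebesgue measure of domains for higher order elliptic operators", arXiv:1012.4961.

[3] C. Christof, C. Haubner: "Finite element error estimates in non-energy norms for the two-dimensional scalar Signorini problem", Numer. Math. 145 (2020).

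[4] P. Grisvard: *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.

[5] I. Hlaváček, J. Nečas: "Optimization of the domain in elliptic unilateral boundary value problems by finite element method", RAIRO Anal. Numér. 16 (1982).

[6] A. Jacob de Cordemoy: "Shape optimization for contact problem involving Signorini unilateral conditions", arXiv:2410.12315.

[7] C.E. Kenig: "Weighted \(H^p\) spaces on Lipschitz domains", Amer. J. Math. 102 (1980).

[8] D. Kinderlehrer: "Remarks about Signorini's problem in linear elasticity", Ann. Scuola Norm. Sup. Pisa (4) 8 (1981).

[9] P.D. Lamberti, M. Perin: "On the sharpness of a certain spectral stability estimate for the Dirichlet Laplacian", arXiv:1012.5295.

[10] H. Lewy: "On the coincidence set in variational inequalities", J. Differential Geom. 6 (1972).

[11] F. Mignot: "Contrôle dans les inéquations variationnelles elliptiques", J. Funct. Anal. 22 (1976).

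[12] P. Neittaanmäki, J. Sokolowski, J.P. Zolesio: "Optimization of the domain in elliptic variational inequalities", Appl. Math. Optim. 18 (1988).

[13] G. Savaré, G. Schimperna: "Domain perturbations and estimates for the solutions of second order elliptic equations", J. Math. Pures Appl. 81 (2002).
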